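\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Diffusivity estimation beyond the diffraction limit]{Diffusivity Estimation Beyond the Diffraction Limit: Activator-Inhibitor Models with Spatially Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The activator of a stochastic reaction-diffusion system on a $d$-dimensional torus is observed through a fixed band-limited point spread function, which may transmit only $2d+1$ low Fourier modes. We show that the law of this observation determines the law of the entire activator field, its diffusivity, the derivative of its reaction function, the noise covariance and the point spread function, up to a translation and a change of intensity units. The reaction may be any smooth, dissipative, non-affine function of polynomial growth. We assume light-tailed initial data, noise-free hidden species with unknown Lipschitz kinetics that act additively on the activator, and additive, homogeneous, non-degenerate, spatially H\"older continuous noise whose spectrum is not constant on the transmitted band. For affine reactions the statement is false. For the FitzHugh--Nagumo system with known point spread function and noise profile, we also estimate all eight parameters, over a compact range, at rate $T^{-1/2}$. The data are a single noisy recording with fixed resolution and a fixed, sufficiently high frame rate.
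\end{abstract}

\maketitle

\section{Introduction}

This paper asks what a microscope of fixed resolution can reveal about a stochastic reaction-diffusion system. The question comes from the work of Pasemann, Flemming, Alonso, Beta and Stannat \cite{PFA}, who estimate the effective diffusivity of the signaling components behind actin waves in \emph{Dictyostelium discoideum}. After expanding the cubic and rescaling the inhibitor, their basic model is the FitzHugh--Nagumo system
\begin{align}
\partial_tU&=D_U\Delta U+a_1U+a_2U^2-a_3U^3-V+\xi,\label{eq:FN1}\\
\partial_tV&=D_V\Delta V+\beta U-\epsilon V,\label{eq:FN2}
\end{align}
where $\xi$ is Gaussian noise and only the activator $U$ is visible. They prove that $D_U$ can be estimated consistently as the number of observed Fourier modes tends to infinity.

An optical system does not offer this limit. It records
\begin{equation}\label{eq:obs}
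Y_t=k*U_t,
\end{equation}
where the point spread function $k$ removes all frequencies above the diffraction limit. On a bounded periodic domain, finitely many modes remain. They do not satisfy a closed equation, because the reaction couples them to infinitely many unobserved modes, each driven by its own noise. The data analysis in \cite{PFA} meets this situation in several ways. Only a limited number of modes is considered informative, the intensity units are unknown, and the diffusivity is expected to be unaffected by convolution. The authors also ask for a long-time theory that recovers the reaction terms. All of this leads to one question: is the model determined by the law of $Y$?

We give two positive answers, for additive, spatially correlated noise whose spectrum is not constant on the observed band. The precise assumptions are listed in Section \ref{sec:model}.

Theorem \ref{thm:main} is nonparametric. The cubic in \eqref{eq:FN1} is replaced by an unknown smooth, dissipative, non-affine function $f$ of polynomial growth. The inhibitor is replaced by an unknown noise-free Lipschitz network that acts additively on $U$. The noise covariance, the light-tailed initial law and $k$ are unknown too. Then the law of $Y$ on an arbitrarily short time interval determines $D_U$, $f'$, $k$, the noise covariance and \emph{the law of $U$ at all spatial frequencies}, up to translation and intensity scaling. In two dimensions, five real modes are enough. The conclusion fails for linear models, so it is the nonlinearity that carries information past the diffraction limit.

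Theorem \ref{thm:rate} concerns the system \eqref{eq:FN1}, \eqref{eq:FN2} with known $k$ and known noise profile. On a compact parameter set, both diffusivities, all reaction rates and the noise intensity can be estimated at rate $T^{-1/2}$ from one recording of length $T$. The resolution, the level of measurement noise and the (sufficiently small) time between frames all stay fixed.

The mechanism is the following. Let $Q$ be the noise covariance. By the Cameron--Martin theorem, reweighting the law of $Y$ imitates an experiment in which the observed modes are pushed along a prescribed path. The imitation is exact up to a weight, the exponential of the work done by the drift. If the path is a closed loop traversed quickly, the hidden variables have no time to react and only the weight remains. By Stokes' theorem it is governed by
\begin{equation}\label{eq:Omega}
\Omega(u;v,v')=\int f'(u(x))\,\big(v\,Q^{-1}v'-v'\,Q^{-1}v\big)(x)\,\dd x,
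\end{equation}
where $v,v'$ are observed directions. This expression depends on all modes of $u$. We recover its joint law with $Y$ and then invert it.

Most of the statistical theory for stochastic partial differential equations (SPDEs) lets the resolution increase. This holds for the spectral approach \cite{HR,CGH,PS}, for local measurements \cite{AR,ACP} and for the nonparametric calibration from grid data in \cite{HT}. See \cite{PBS} for the biophysical context and \cite{PR} for linear equations under measurement noise. The closest work on finitely many modes is that of Guo, Cialenco and Zhong \cite{GCZ}, for white noise in one dimension. They use the likelihood of the closed Galerkin system and obtain consistency under conditions on the information and on the closure error. For partially observed systems in finite dimensions, see \cite{GG} in the linear and \cite{BCR} in the near-linear case. We know of no earlier result showing that a fixed number of modes determines the law of an unknown nonlinear SPDE.

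Several of our tools have a history. The form \eqref{eq:Omega} is an analogue of the matrix used by Wong \cite{Won} to study the estimation algebras of nonlinear filtering \cite{BC}. It is known that fast loops produce bracket terms \cite{Sus} and that filters depend on the area of the observed path \cite{CDFO}. The spreading of information from mode to mode resembles the spreading of noise in \cite{HM06}. In optics, a nonlinear response is used to move high frequencies into the observed band \cite{Gus}; there the sample is illuminated with designed patterns, whereas our observation is passive.

Section \ref{sec:ident} treats identifiability and Section \ref{sec:est} estimation. Section \ref{sec:disc} discusses limitations. The analytic estimates are proved in the appendix.

\section{Identifiability from Band-Limited Data}\label{sec:ident}

\subsection{The Model and Its Observation}\label{sec:model}

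Let $\D=[0,L_1]\times\dots\times[0,L_d]$, $d\geq1$, with opposite faces identified and Lebesgue measure normalized to one. We write $\|\cdot\|$ for the supremum norm and $\langle u,v\rangle=\int_\D uv$. This pairing is bilinear also for complex functions. For $\ell\in\Z^d$ let $e_\ell(x)=\exp(2\pi\mathrm{i}\sum_j\ell_jx_j/L_j)$ and $-\Delta e_\ell=\lambda_\ell e_\ell$. A \emph{band} is a finite set $S=-S\subset\Z^d$. The real trigonometric polynomials with frequencies in $S$ form a space $E_S$, with orthogonal projection $\Pi_S$.

We consider mild solutions $X=(U,V)$, with values in $C(\D;\R^{1+J})$, of
\begin{align}
\dd U_t&=\big(D_U\Delta U_t+f(U_t)+g_0(V_t)\big)\dd t+B\,\dd W_t,\label{eq:U}\\
\dd V_t&=\big(D_V\Delta V_t+g_1(U_t,V_t)\big)\dd t.\label{eq:V}
\end{align}
Here $J\geq0$ is the number of hidden species, $D_U>0$, $D_V$ is a nonnegative diagonal matrix, and $W$ is a cylindrical Wiener process. We abbreviate $w=BW$ and $Q=BB^*$, and denote the drift in \eqref{eq:U} by $b(X_t)$. The observation is $Y_t=KU_t=k*U_t$ with a real kernel $k$, so that $Ke_\ell=\kappa_\ell e_\ell$ and $\kappa_{-\ell}=\overline{\kappa_\ell}$. A model is \emph{admissible} if the following conditions hold.

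\begin{itemize}
\item[$(B)$] $Qe_\ell=q_\ell e_\ell$ with $q_\ell=q_{-\ell}>0$, and $\sum_\ell q_\ell\lambda_\ell^\delta<\infty$ for some $\delta>0$.
\item[$(F)$] $g_0$ and $g_1$ are globally Lipschitz. The function $f\in C^\infty(\R)$ is not affine, and for some $p\geq1$ and $c,C>0$,
\[
|f(u)|+|f'(u)|\leq C(1+|u|)^p,\qquad uf(u)\leq C-c|u|^{p+1}.
\]
\item[$(I)$] $X_0$ is independent of $W$, and $\E\exp(c\|X_0\|^{p\vee2})<\infty$ for all $c>0$.
\item[$(K)$] The set $S=\{\ell:\kappa_\ell\neq0\}$ is finite, contains $0$ and the unit vectors, and is connected in the nearest-neighbour graph of $\Z^d$. The spectrum $(q_\ell)$ is not constant on $S$.
\end{itemize}

For example, \eqref{eq:FN1}, \eqref{eq:FN2} with $a_3>0$, bounded initial data and $B=\sigma(1-\Delta)^{-\gamma}$, $\gamma>d/4$, is admissible for every connected band that contains $0$ and the unit vectors. The smallest such band has $2d+1$ elements. One may also use the operator $\sigma(-\Delta)^{-\gamma}$ of \cite{PFA}, extended by any positive intensity on the constant mode, if $S$ contains two different nonzero eigenvalues of $-\Delta$.

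We will use the symmetric set
\[
\Sigma(S)=\{j+j':\ j,j'\in S,\ q_j\neq q_{j'}\}.
\]
Under $(K)$ we fix $j_0\in S$ with $q_{j_0}\neq q_0$, so that $j_0\in\Sigma(S)$. For every $j\in S$, either $j$ or $j+j_0$ lies in $\Sigma(S)$. Hence
\begin{equation}\label{eq:generate}
\Sigma(S)\text{ generates the group }\Z^d.
\end{equation}

Fix $T>0$ and a band $S$. A \emph{control} is a deterministic, continuous, piecewise linear path $\eta:[0,T]\to E_S$ with $\eta_0=0$. Its length is $\int_0^T\|\dot\eta_t\|\dd t$. Let $X^\eta=(U^\eta,V^\eta)$ be the solution with $w+\eta$ in place of $w$.

\begin{lemma}\label{lem:apriori}
Under $(B)$, $(F)$ and $(I)$, the solution $X^\eta$ exists and is unique.
\begin{enumerate}
\item For every $L$ there is a random variable $\Lambda$, with $\E e^{c\Lambda^p}<\infty$ for all $c$, such that $\sup_{t\leq T}\|X^\eta_t\|\leq\Lambda$ for all controls of length at most $L$.
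\item If controls $\eta^h$ have bounded length and vanish outside a set of times of measure $O(h)$, then almost surely
\[
\sup_{t\leq T}\|X^{\eta^h}_t-(\eta^h_t,0)-X_t\|\to0\qquad(h\to0).
\]
\end{enumerate}
\end{lemma}

See Appendix \ref{app:apriori} for the proof.

\subsection{Closed Loops in the Observed Band}

For a control $\eta$ and a measurable path functional $\Phi\geq0$,
\begin{multline}\label{eq:CM}
\E\Big[\Phi(U)\exp\Big(\int_0^T\langle Q^{-1}\dot\eta_t,\dd U_t\rangle-\frac12\int_0^T\langle Q^{-1}\dot\eta_t,\dot\eta_t\rangle\dd t\Big)\Big]\\
=\E\Big[\Phi(U^\eta)\exp\Big(\int_0^T\langle b(X^\eta_t),Q^{-1}\dot\eta_t\rangle\dd t\Big)\Big].
\end{multline}
To see this, insert $\dd U=b(X)\dd t+\dd w$ on the left and apply the Cameron--Martin theorem to the shift $w\mapsto w+\eta$. The exponential on the left is a function of $\Pi_SU$ alone.

From now on we compare two models on $\D$ and mark all objects of the second by a tilde. Their exponents $p$ and their numbers of hidden species may differ.

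\begin{proposition}\label{prop:loops}
Let two models satisfy $(B)$, $(F)$ and $(I)$, and let their kernels have finite bands $S$ and $\tilde S$. Suppose that $Y$ and $\tilde Y$ have the same law on $[0,T]$. Then $S=\tilde S$. Set $m_\ell=\kappa_\ell/\tilde\kappa_\ell$ and $Me_\ell=m_\ell e_\ell$ for $\ell\in S$. Then $\tilde q_\ell=|m_\ell|^2q_\ell$ on $S$, and there is a coupling of $U$ and $\tilde U$ under which, almost surely, $\Pi_S\tilde U=M\Pi_SU$ and
\begin{equation}\label{eq:curv}
\Omega(U_t+\psi;v,v')=\tilde\Omega(\tilde U_t+M\psi;Mv,Mv')
\end{equation}
for all $t\leq T$ and $\psi,v,v'\in E_S$.
\end{proposition}

\begin{proof}
The quadratic variation of $Y$ determines $|\kappa_\ell|^2q_\ell$. This gives $S=\tilde S$ and the formula for $\tilde q_\ell$. In particular,
\[
\langle\tilde Q^{-1}Mv,Mv'\rangle=\langle Q^{-1}v,v'\rangle,\qquad v,v'\in E_S.
\]
Let $\varphi\geq0$ be bounded and continuous on $C([0,T];E_S)$. Apply \eqref{eq:CM} in the first model with control $\eta$ and functional $\varphi(KU-K\eta)$. Apply it in the second with control $M\eta$ and functional $\varphi(\tilde K\tilde U-K\eta)$, noting that $\tilde KM\eta=K\eta$. Since $\Pi_S\tilde U$ and $M\Pi_SU$ have the same law, the two left-hand sides agree. So do the right-hand sides.

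Take times $t_1,\dots,t_n\in[0,T)$ and closed polygonal loops $\Gamma_1,\dots,\Gamma_n$ in $E_S$ based at $0$. Let $\eta^h$ run through $\Gamma_i$ during $[t_i,t_i+h]$ and vanish otherwise. Loops attached to the same time are concatenated. The length of $\eta^h$ does not depend on $h$. By Lemma \ref{lem:apriori}(2), $KU^{\eta^h}-K\eta^h\to Y$ uniformly, and the exponent on the right of \eqref{eq:CM} tends to
\[
\sum_i\oint_{\Gamma_i}\langle b(U_{t_i}+\psi,V_{t_i}),Q^{-1}\dd\psi\rangle
=\sum_i\oint_{\Gamma_i}\langle f(U_{t_i}+\psi),Q^{-1}\dd\psi\rangle.
\]
The other parts of $b$ give exact one-forms, because $g_0(V_{t_i})$ does not depend on $\psi$ and $Q^{-1}\Delta$ is symmetric on $E_S$. The exponent is bounded by $C(1+\Lambda^p)$ uniformly in $h$. By Lemma \ref{lem:apriori}(1) and dominated convergence,
\begin{equation}\label{eq:holonomy}
\E\Big[\varphi(Y)\exp\sum_i\oint_{\Gamma_i}\langle f(U_{t_i}+\psi),Q^{-1}\dd\psi\rangle\Big]
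\end{equation}
equals its counterpart for the second model and the loops $M\Gamma_i$.

Now fix $\psi_i,v_i,v_i'\in E_S$ and $s_i\in\R$. Let $\Gamma_i$ go straight from $0$ to $\psi_i$, then $N$ times around the parallelogram with sides $s_iv_i/\sqrt N$ and $v_i'/\sqrt N$, and then straight back. The exterior derivative of $\langle f(u+\psi),Q^{-1}\dd\psi\rangle$ is $\Omega(u+\psi;\cdot,\cdot)$. By Stokes' theorem, the $i$-th integral is $s_i$ times the average of $\Omega(U_{t_i}+\cdot\,;v_i,v_i')$ over the parallelogram. By $(F)$ it is bounded by $C(1+\|U_{t_i}\|^p)$ uniformly in $N$. As $N\to\infty$, \eqref{eq:holonomy} therefore converges to the finite number
\[
\E\Big[\varphi(Y)\exp\sum_is_i\,\Omega(U_{t_i}+\psi_i;v_i,v_i')\Big],
\]
and likewise in the second model.

By uniqueness of Laplace transforms, $Y$ together with the left-hand sides of \eqref{eq:curv}, indexed by a countable dense set of $(t,\psi,v,v')$, has the same law as $\tilde Y$ together with the right-hand sides. Sample this common random element, and then sample $U$ and $\tilde U$ from their conditional laws given it. By continuity, \eqref{eq:curv} extends to all indices.
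\end{proof}

Extend \eqref{eq:curv} bilinearly to complex $v,v'$ and note that
\[
\Omega(u;e_j,e_{j'})=(q_{j'}^{-1}-q_j^{-1})\langle f'(u),e_{j+j'}\rangle.
\]
We may also differentiate in $\psi$, where derivatives in complex directions are defined by linearity. Thus for every $n\in\Sigma(S)$ there is a deterministic constant $c_n$ such that, under the coupling,
\begin{equation}\label{eq:star}
\langle f^{(i+1)}(U_t+\psi),e_\ell\rangle
=c_n\,m_{l_1}\cdots m_{l_i}\,\langle\tilde f^{(i+1)}(\tilde U_t+M\psi),e_\ell\rangle
\end{equation}
whenever $i\geq0$, $l_1,\dots,l_i\in S$ and $\ell=n+l_1+\dots+l_i$. If $M$ is the identity, then $c_n=1$.

\subsection{Identification: The General Model}

The next lemma is a uniqueness statement for integrals over graphs of band-limited functions.

\begin{lemma}\label{lem:radon}
Let the band $S$ contain $0$ and the unit vectors. Let $R(x,a)$ and all its derivatives in $a$ be continuous on $\D\times\R$, with $|R(x,a)|\leq C(1+|a|)^p$. Suppose that for some $i\geq0$ and $n\in\Z^d$,
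\[
\int_\D\partial_a^iR(x,\psi(x))\,e_n(x)\,\dd x=0\qquad\text{for all }\psi\in E_S.
\]
Then $\partial_a^{N}R\equiv0$ for every integer $N>p$.
\end{lemma}

\begin{proof}
Write a given $\ell\in\Z^d$ as $n+l_1+\dots+l_j$ with $l_1,\dots,l_j\in S$. Differentiate the hypothesis in the directions $e_{l_1},\dots,e_{l_j}$ and evaluate at the constant function $\psi=a$. This gives $\partial_a^{i+j}\langle R(\cdot,a),e_\ell\rangle=0$. Hence $a\mapsto\langle R(\cdot,a),e_\ell\rangle$ is a polynomial, of degree at most $p$ by the growth bound. All Fourier coefficients of $\partial_a^NR(\cdot,a)$ therefore vanish.
\end{proof}

There is an obvious symmetry. For $\rho\neq0$ and $x_0\in\D$, the pair
\begin{equation}\label{eq:sym}
\big(\rho U(\cdot+x_0),\,V(\cdot+x_0)\big)
\end{equation}
solves a system of the same type, with reaction $\rho f(\cdot/\rho)$ and noise covariance $\rho^2Q$. With the kernel $\rho^{-1}k(\cdot-x_0)$, this model is admissible and produces the same $Y$. Our main result says that there is no other ambiguity about the activator.

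\begin{theorem}\label{thm:main}
Let two admissible models on $\D$ be given. Suppose that $Y$ and $\tilde Y$ have the same law on $[0,T]$ for some $T>0$. Then there are $\rho\in\R\setminus\{0\}$ and $x_0\in\D$ such that:
\begin{enumerate}
\item $\tilde U$ and $\rho U(\cdot+x_0)$ have the same law on $C([0,T]\times\D)$.
\item $\tilde k=\rho^{-1}k(\cdot-x_0)$ and $\tilde Q=\rho^2Q$.
\item $\tilde D_U=D_U$, and $\tilde f'(\rho u)=f'(u)$ for all $u\in\R$.
\end{enumerate}
In particular, if $\tilde k=k$, then $\rho=1$ and $x_0=0$.
\end{theorem}

\begin{proof}
We use Proposition \ref{prop:loops}. A first goal is the relation
\begin{equation}\label{eq:mult}
m_lm_{l'}=m_0m_{l+l'}\qquad\text{whenever }l,l',l+l'\in S.
\end{equation}
Suppose it holds, and set $\rho=m_0\in\R\setminus\{0\}$. Taking $l'=-l$ gives $|m_l|=|\rho|$. So there is $x_0$ such that $m_\ell=\rho e_\ell(x_0)$ for the unit vectors $\ell$, and then for all $\ell\in S$ by connectedness. This is the assertion about $\tilde k$. After transforming the first model by \eqref{eq:sym}, we may then assume that $M$ is the identity.

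\emph{Step 1: One of the reactions is not a polynomial.} The theorem is symmetric in the two models, so let this be $f$. Fix a time $t$ and an outcome for which \eqref{eq:star} holds. Use \eqref{eq:star} with $n=j_0$ and $i=2$, once for $(l_1,l_2)=(l,l')$ and once for $(0,l+l')$. The integrals in the two identities are the same. The left-hand side does not vanish for all $\psi$, since otherwise Lemma \ref{lem:radon} with $R(x,a)=f'(U_t(x)+a)$ would make $f$ a polynomial. This proves \eqref{eq:mult}.

Now assume that $M$ is the identity and apply Proposition \ref{prop:loops} again. By \eqref{eq:star} with $i=0$, Lemma \ref{lem:radon} applies to
\[
R(x,a)=f'(U_t(x)+a)-\tilde f'(\tilde U_t(x)+a).
\]
For a large integer $N$ and $\zeta=U_t-\tilde U_t$, we obtain
\[
\tilde f^{(N)}(a)=f^{(N)}(a+\zeta(x))\qquad\text{for all }a\in\R,\ x\in\D.
\]
Each difference $\zeta(x)-\zeta(x')$ is thus a period of $f^{(N)}$. This function is continuous and non-constant, so its periods form a discrete set. As $\zeta$ is continuous, it is constant. Its mean is zero because $\Pi_SU=\Pi_S\tilde U$ and $0\in S$. Hence $U=\tilde U$ under the coupling, which proves (1). It also follows that $\tilde f-f$ is a polynomial.

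\emph{Step 2: Both reactions are polynomials.} By symmetry let $\nu=\deg f\geq\deg\tilde f$. By $(F)$, $\nu$ is odd and at least $3$. Take $n=j_0$, $i=\nu-1$ and $(l_1,\dots,l_i)=(-j_0,0,\dots,0)$ in \eqref{eq:star}. The nonzero constant $f^{(\nu)}$ is then a multiple of $\tilde f^{(\nu)}$, so $\deg\tilde f=\nu$.

Next take $n\in\Sigma(S)$, $i=\nu-2$, $(l_1,\dots,l_i)=(l,0,\dots,0)$ and $\psi=0$, where $\ell=n+l\notin S$. Then $\ell\neq0$, and $f^{(\nu-1)},\tilde f^{(\nu-1)}$ are affine. So \eqref{eq:star} reads
\[
\langle U_t,e_\ell\rangle=c\,\langle\tilde U_t,e_\ell\rangle,\qquad t\leq T,
\]
with a deterministic constant $c$. The left-hand side has nonzero quadratic variation, so $c\neq0$. Since both fields are real, $M$ extends to a real invertible Fourier multiplier on the band $S_1=S\cup(S+\Sigma(S))$ with $\Pi_{S_1}\tilde U=M\Pi_{S_1}U$.

The hypothesis of Proposition \ref{prop:loops} now holds for the observation operators $M\Pi_{S_1}$ and $\Pi_{S_1}$, and we repeat the argument. By \eqref{eq:generate}, the resulting bands $S_N$ increase to $\Z^d$. We obtain nonzero numbers $(m_\ell)_{\ell\in\Z^d}$ such that $\Pi_{S_N}\tilde U$ and $M\Pi_{S_N}U$ have the same law for all $N$. For each $N$, \eqref{eq:star} holds on the band $S_N$ under some coupling.

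Let $l,l'\in\Z^d$ and $n=-(l+l')\neq0$. Then $n\in\Sigma(S_N)$ for large $N$. Otherwise $q_j=q_{n-j}=q_{j-n}$ for all $j$, which contradicts $0<q_j\to0$. With $i=\nu-1$ and $(l_1,\dots,l_i)=(l,l',0,\dots,0)$, \eqref{eq:star} gives
\[
f^{(\nu)}=c_n\,m_lm_{l'}m_0^{\nu-3}\,\tilde f^{(\nu)}.
\]
The same holds with $(0,l+l')$ in place of $(l,l')$. Hence $m_lm_{l'}=m_0m_{l+l'}$ for $l+l'\neq0$. For $l\neq0$ this implies $m_l^2m_{-l}=m_0m_{2l}m_{-l}=m_0^2m_l$, which settles the case $l+l'=0$. So \eqref{eq:mult} holds on all of $\Z^d$, and $m_\ell=\rho e_\ell(x_0)$ for all $\ell$. This proves (1).

\emph{Step 3: The noise and the nonlinear part.} In both cases we may now assume that $k=\tilde k$ and that $U$ and $\tilde U$ have the same law. Their quadratic variations give $Q=\tilde Q$, which completes (2). We also know that $\tilde f-f$ is a polynomial. By \eqref{eq:star} with $n=j_0$, $i=1$, $l_1=-j_0$ and constant $\psi=a$,
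\[
\langle f''(U_t+a),1\rangle=\langle\tilde f''(\tilde U_t+a),1\rangle.
\]
In the case of Step 1 we use $U=\tilde U$, and in the case of Step 2 we take expectations. Either way, $\E\langle(\tilde f-f)''(U_t+a),1\rangle=0$ for all $a$. The leading coefficient in $a$ shows that $(\tilde f-f)''=0$. Write $\tilde f(u)=f(u)+\gamma_0+\gamma_1u$.

\emph{Step 4: The linear part.} Fix $\ell\in\Z^d$ and $s\in\R$, and set
\[
\phi=\operatorname{Re}e_\ell,\qquad\chi=\gamma_1-(\tilde D_U-D_U)\lambda_\ell.
\]
Apply \eqref{eq:CM} on $[0,h]$ to both models, with the same control $\eta_t=(t/h)sq_\ell\phi$ and the same functional
\[
\Phi(u)=\exp\Big(-\frac sh\int_0^h\langle D_U\Delta u_t+f(u_t),\phi\rangle\dd t\Big).
\]
The left-hand sides agree, and therefore
\begin{multline*}
\E\exp\Big(\frac sh\int_0^h\langle g_0(V^\eta_t),\phi\rangle\dd t\Big)\\
=\E\exp\Big(\frac sh\int_0^h\langle\tilde g_0(\tilde V^\eta_t)+\gamma_0+\chi\tilde U^\eta_t,\phi\rangle\dd t\Big).
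\end{multline*}
Lemma \ref{lem:apriori} applies if we let $\eta$ return to zero during $[h,2h]$, which does not affect these integrals. As $h\to0$ we get
\[
\E e^{s\xi}=\exp\big(\tfrac12\chi q_\ell\langle\phi,\phi\rangle s^2\big)\,\E e^{s\tilde\xi},
\]
where $\xi=\langle g_0(V_0),\phi\rangle$ and $\tilde\xi=\langle\tilde g_0(\tilde V_0)+\gamma_0+\chi\tilde U_0,\phi\rangle$. For every $c>0$,
\[
s\,\E\xi\leq\log\E e^{s\xi}\leq\frac{s^2}{4c}+\log\E e^{c\xi^2},
\]
and the last term is finite by $(I)$. Thus $\log\E e^{s\xi}=o(s^2)$ as $s\to\infty$, and likewise for $\tilde\xi$. It follows that $\chi=0$ for every $\ell$. Hence $\gamma_1=0$ and $\tilde D_U=D_U$, which proves (3).
\end{proof}

An additive constant in $f$ can be moved into $g_0$, so (3) cannot be improved. The nonlinearity cannot be dropped either. If $f(u)=-u$ and $g_0=0$, the modes evolve separately, and the values $q_\ell$ with $\ell\notin S$ have no influence on $Y$.

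Theorem \ref{thm:main} yields consistent estimation from a population of cells. Consider a compact metric space of admissible models on which $D_U$ and the law of $Y$ depend continuously, and which contains the true model. Given independent copies of $Y$, choose a model whose law is closest to their empirical law in the Prokhorov metric. Almost surely, every accumulation point of these models has the true law of $Y$, and hence the true diffusivity.

\section{Estimation for the FitzHugh--Nagumo Model\\ at Fixed Resolution}\label{sec:est}

\subsection{The Data and the Rate of Convergence}

We return to \eqref{eq:FN1}, \eqref{eq:FN2}, so that $f(u)=a_1u+a_2u^2-a_3u^3$. The noise spectrum is $q_\ell=\sigma^2\bar q_\ell$. The profile $(\bar q_\ell)$ and the kernel $k$ are known and satisfy $(B)$ and $(K)$. The unknown parameter is
\[
\theta=(D_U,D_V,a_1,a_2,a_3,\beta,\epsilon,\sigma)\in\Theta.
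\]
Here $\Theta\subset\R^8$ is a compact box with nonempty interior, on which all coordinates except possibly $a_1,a_2$ are positive. The initial state is independent of $W$ and has a fixed unknown law for which all moments of $\|X_0\|$ are finite.

The data are $n$ frames at distance $\tau$,
\[
\hat Y_i=k*U_{i\tau}+\xi_i,\qquad i=1,\dots,n.
\]
Conditionally on $X$, the errors $\xi_i\in E_S$ are independent and centered, with $\E[\|\xi_i\|^2\,|\,X]\leq C_\xi(1+\|U_{i\tau}\|^2)$ for a fixed $C_\xi$. Their law is unknown and may depend on the signal.

\begin{theorem}\label{thm:rate}
In this setting there is $\tau_0>0$, depending only on $\D$, $S$, $(\bar q_\ell)$ and $\Theta$, with the following property. For every fixed $\tau\leq\tau_0$ there are estimators $\hat\theta_n=\hat\theta_n(\hat Y_1,\dots,\hat Y_n)$ and a constant $C$ such that, for all $n$ and $T=n\tau$,
\[
\sup_{\theta\in\Theta}\E_\theta|\hat\theta_n-\theta|^2\leq\frac CT.
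\]
\end{theorem}

The estimator matches finitely many stationary moments of the observed modes. We need the map from $\theta$ to these moments to have a Lipschitz inverse. To prove this, we use an infinitesimal form of the loop argument and keep track of derivatives in $\theta$.

\subsection{Ergodicity and Dependence on the Parameter}

Write $z=(u,v)\in\mathcal X=C(\D;\R^2)$ for the state. Let $\cC$ be the space of smooth complex functions $\Psi(\theta,z)$ on $\Theta\times\mathcal X$ such that $\Psi$ and each of its Fr\'echet derivatives are bounded by polynomials in $\|z\|$. A subset of $\cC$ is \emph{bounded} if these polynomials can be chosen uniformly over the subset. We write $\Psi_i\to\Psi$ if the sequence is bounded and converges pointwise to $\Psi\in\cC$. An operator on $\cC$ is called \emph{continuous} if it preserves this convergence. Multiplication by an element of $\cC$ and differentiation in a fixed direction of $\mathcal X$ are continuous. Set
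\[
P_t\Psi(\theta,z)=\E_\theta[\Psi(\theta,X_t)\,|\,X_0=z].
\]

\begin{proposition}\label{prop:ergodic}\
\begin{enumerate}
\item The operators $P_t$ map bounded subsets of $\cC$ to bounded subsets, locally uniformly in $t\geq0$. If $t_i\to t$ and $\Psi_i\to\Psi$, then $P_{t_i}\Psi_i\to P_t\Psi$.
\item For every $r\geq1$, $P_t\|\cdot\|^r(\theta,z)\leq C_r(1+\|z\|^r)$ uniformly in $t$ and $\theta$. There are invariant laws $\pi_\theta$ with all moments finite. Write $\pi\Psi(\theta)=\int\Psi(\theta,z)\pi_\theta(\dd z)$. For every bounded subset of $\cC$ there are $C,c,r>0$ such that its elements satisfy
\[
|P_t\Psi(\theta,z)-\pi\Psi(\theta)|\leq Ce^{-ct}(1+\|z\|)^r.
\]
\item $\pi\Psi\in C^1(\Theta)$ for $\Psi\in\cC$. If $\Psi_i\to\Psi$, then $\pi\Psi_i\to\pi\Psi$ in $C^1(\Theta)$.
\end{enumerate}
\end{proposition}

See Appendix \ref{app:ergodic} for the proof.

\subsection{Recovering the Parameters from Moments}

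Let $y_\ell(z)=\langle u,e_\ell\rangle$, and let $\E^\pi_\theta$ refer to the stationary solution indexed by $t\in\R$. The \emph{observed moments} are the functions
\begin{equation}\label{eq:moments}
\theta\mapsto\E^\pi_\theta\big[y_{\ell_1}(X_{t_1})\cdots y_{\ell_N}(X_{t_N})\big],
\end{equation}
where $\ell_1,\dots,\ell_N\in S$ and $0\leq t_1<\dots<t_N$. By the Markov property and Proposition \ref{prop:ergodic}, they belong to $C^1(\Theta)$. As elements of that space they depend continuously on the times, also when times merge.

Let $\I$ be the closure in $C^1(\Theta;\mathbb C)$ of the polynomials in observed moments. It is an algebra, closed under complex conjugation. By polynomial approximation in $C^1$, it contains the reciprocal of each of its nowhere vanishing elements and the square root of each of its positive elements.

\begin{proposition}\label{prop:coordinates}
All eight coordinate functions of $\theta$ belong to $\I$.
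\end{proposition}

\begin{proof}
We consider continuous linear operators on $\cC$ that commute with multiplication by functions of $\theta$, and we identify functions with multiplication operators. Call a family of such operators \emph{accessible} if
\[
\pi(O_1\cdots O_N1)\in\I
\]
for all members $O_1,\dots,O_N$. The family consisting of all $P_t$ and all $y_\ell$, $\ell\in S$, is accessible. An accessible family remains so if we adjoin
\begin{itemize}
\item sums and products of its members,
\item smooth elements of $\I$, or
\item continuous operators $O$ for which there are members $O_i$ with $O_i\Psi\to O\Psi$ for all $\Psi\in\cC$.
\end{itemize}
The first two claims are clear. For the third, use induction on the number of new factors in a product. Approximate one of them, and apply Proposition \ref{prop:ergodic}(3) and the continuity of the factors to its left. We enlarge our family step by step in this way and call its members accessible. An accessible function of $\theta$ alone belongs to $\I$.

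\emph{Step 1: First-order operators.} Let $\partial_\ell$ be the derivative in the direction $(e_\ell,0)$. Define
\[
b_\ell(\theta,z)=\langle b(z),e_\ell\rangle,\qquad A_\ell=q_\ell\partial_\ell+b_\ell.
\]
Then
\begin{equation}\label{eq:duhamel}
P_h(y_\ell\Psi)-y_\ell P_h\Psi=\int_0^hP_sA_\ell P_{h-s}\Psi\,\dd s.
\end{equation}
Indeed, the left-hand side is the expectation of $\Psi(\theta,X_h)$ times
\[
y_\ell(X_h)-y_\ell(X_0)=\int_0^hb_\ell(\theta,X_s)\dd s+\langle w_h,e_\ell\rangle.
\]
By the Markov property, the first term gives the part of \eqref{eq:duhamel} containing $b_\ell$. By Gaussian integration by parts, the second gives
\[
\int_0^h\E\big[D_z\Psi(\theta,X_h)\,\mathcal J_{s,h}(q_\ell e_\ell,0)\big]\dd s=\int_0^hP_s\,q_\ell\partial_\ell P_{h-s}\Psi\,\dd s,
\]
where $\mathcal J_{s,h}$ is the derivative of $X_h$ with respect to $X_s$. Divide \eqref{eq:duhamel} by $h$ and let $h\to0$, using Proposition \ref{prop:ergodic}(1). We see that $A_\ell$ is accessible whenever $y_\ell$ is.

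\emph{Step 2: The unobserved modes.} For a function $G$ we have $[A_l,G]=q_l\partial_lG$. In particular $[A_0,y_0]=\sigma^2\bar q_0$, so $\sigma\in\I$. Next,
\[
[A_j,A_{j'}]=q_j\partial_jb_{j'}-q_{j'}\partial_{j'}b_j=(q_j-q_{j'})\langle f'(u),e_{j+j'}\rangle.
\]
Hence $\langle f'(u),e_n\rangle$ is accessible for $n\in\Sigma(S)$. If $y_l$ is accessible, a commutator with $A_l$ shows that
\begin{equation}\label{eq:newmode}
\langle f''(u),e_{n+l}\rangle=2a_2\mathbf 1_{\{n+l=0\}}-6a_3y_{n+l}
\end{equation}
is accessible. For $n=-l=j_0$ this function is $2a_2-6a_3y_0$. Its commutator with $A_0$ gives $a_3\in\I$, and then $a_2\in\I$. By \eqref{eq:newmode}, accessibility of $y_l$ now implies that of $y_{n+l}$. By \eqref{eq:generate}, every $y_\ell$ with $\ell\in\Z^d$ is accessible.

\emph{Step 3: Equations for the remaining parameters.} Fix $\ell$ and $\phi=\operatorname{Re}e_\ell$. Set $\mu_U=D_U\lambda_\ell-a_1$, $\mu_V=D_V\lambda_\ell+\epsilon$, and
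\[
y=\langle u,\phi\rangle,\qquad y^V=\langle v,\phi\rangle,\qquad H=\langle a_2u^2-a_3u^3,\phi\rangle.
\]
Approximating $u$ by its Fej\'er means shows that $H$ is accessible. The drift of $y^V(X_t)$ is $\beta y-\mu_Vy^V$, and the drift of $y(X_t)$ is
\[
b_\phi=H-\mu_Uy-y^V=\tfrac12(A_\ell+A_{-\ell})1.
\]
Since $H-b_\phi=\mu_Uy+y^V$, the functions $h^{-1}(P_h-1)(H-b_\phi)$ converge in $\cC$, as $h\to0$, to
\begin{equation}\label{eq:regression}
\Xi=(\mu_U+\mu_V)\,b_\phi-\mu_VH+(\beta+\mu_U\mu_V)\,y.
\end{equation}
Let $\mathcal G$ be the set of real-valued polynomials in finitely many variables $y_j(X_t)$, with $j\in\Z^d$ and $t\leq0$. By the Markov property and Step 2, the function $\theta\mapsto\E^\pi_\theta[G\,\Psi(\theta,X_0)]$ belongs to $\I$ for $G\in\mathcal G$ and $\Psi\in\{b_\phi,H,y,\Xi\}$. So every $G$ turns \eqref{eq:regression} into a linear equation for the three coefficients, with data in $\I$.

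\emph{Step 4: The equations have full rank.} Fix $\theta$, and suppose that a real combination
\[
\Psi=c_1b_\phi+c_2H+c_3y=(c_1+c_2)H+(c_3-\mu_Uc_1)y-c_1y^V
\]
satisfies $\E^\pi_\theta[G\,\Psi(X_0)]=0$ for all $G\in\mathcal G$. In stationarity,
\[
y^V(X_0)=\beta\int_{-\infty}^0e^{\mu_Vt}y(X_t)\dd t.
\]
Thus $\Psi(X_0)$ lies in the $L^2$-closure of $\mathcal G$, and $\Psi=0$ $\pi_\theta$-almost everywhere.

If a function in $\cC$ vanishes $\pi_\theta$-almost everywhere, then by invariance so does the left-hand side of \eqref{eq:duhamel}. Dividing by $h$ and letting $h\to0$, we find that its derivative $\partial_\phi$ in the direction $(\phi,0)$ also vanishes almost everywhere. Since $\partial_\phi^3H=-6a_3\int\phi^4\neq0$, three differentiations give $c_1+c_2=0$. One differentiation then gives $c_3=\mu_Uc_1$. If $c_1\neq0$, then $y^V=0$ almost everywhere, and the equation for $y^V$ forces $y=0$ almost everywhere. This is impossible because $\partial_\phi y=\int\phi^2>0$. Hence $c_1=c_2=c_3=0$.

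By continuity and compactness of $\Theta$, finitely many $G\in\mathcal G$ give a system of rank three for every $\theta$. The determinant of its normal equations is a positive element of $\I$. By Cramer's rule, the three coefficients in \eqref{eq:regression} belong to $\I$, and hence so do $\mu_V$, $\mu_U$ and $\beta$. The choice $\ell=0$ gives $a_1,\epsilon\in\I$. Any $\ell\neq0$ then gives $D_U,D_V\in\I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By Proposition \ref{prop:coordinates}, there are a finite vector $\mathbf m(\theta)$ of observed moments and a polynomial map $\mathbf p$ such that the derivative of $\mathbf p\circ\mathbf m-\mathrm{id}$ has norm at most $1/4$ on $\Theta$. Round all times in $\mathbf m$ to multiples of $\tau$, and call the result $\mathbf m_\tau$. By continuity in the times, there is $\tau_0$ such that for $\tau\leq\tau_0$ the same bound holds for $\mathbf m_\tau$ with $1/2$, and the times within each moment remain distinct. As $\Theta$ is convex,
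\begin{equation}\label{eq:inverse}
|\theta-\theta'|\leq2|\mathbf p(\mathbf m_\tau(\theta))-\mathbf p(\mathbf m_\tau(\theta'))|\leq C|\mathbf m_\tau(\theta)-\mathbf m_\tau(\theta')|.
\end{equation}

Consider a component $m$ of $\mathbf m_\tau$, with modes $\ell_j$ and times $s_j\tau$, $j\leq N$. It suffices to treat $n>2s_N$, since $\Theta$ is bounded. Estimate $m$ by the average over $1\leq i\leq n-s_N$ of
\[
\hat G_i=\prod_{j=1}^N\kappa_{-\ell_j}^{-1}\langle\hat Y_{i+s_j},e_{\ell_j}\rangle.
\]
The $s_j$ are distinct, so
\[
G_i:=\E_\theta[\hat G_i\,|\,X]=\prod_{j=1}^Ny_{\ell_j}(X_{(i+s_j)\tau}).
\]
The differences $\hat G_i-G_i$ have uniformly bounded second moments and are uncorrelated at lags larger than $s_N$. Moreover, $\E_\theta[G_i\,|\,X_t,\,t\leq i\tau]=\Psi(\theta,X_{i\tau})$ for some $\Psi\in\cC$ with $\pi\Psi=m$. The Markov property and Proposition \ref{prop:ergodic}(2) give
\[
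\big|\E_\theta\big[(G_i-m(\theta))\overline{(G_{i'}-m(\theta))}\big]\big|\leq Ce^{-c|i-i'|}.
\]
The vector $\hat{\mathbf m}_n$ of averages therefore satisfies $\sup_\theta\E_\theta|\hat{\mathbf m}_n-\mathbf m_\tau(\theta)|^2\leq C/n$.

Let $\hat\theta_n$ be a measurable minimizer of $|\hat{\mathbf m}_n-\mathbf m_\tau(\cdot)|$ over $\Theta$. By \eqref{eq:inverse} and the triangle inequality, $|\hat\theta_n-\theta|\leq2C|\hat{\mathbf m}_n-\mathbf m_\tau(\theta)|$. The claim follows.
\end{proof}

\section{Discussion and Open Questions}\label{sec:disc}

For admissible models, Theorem \ref{thm:main} gives a strong form of the invariance under convolution and intensity scaling discussed in \cite{PFA}. The diffusivity is a function of the law of $k*U$, even if $k$ is unknown and removes all but finitely many modes. The theorem concerns laws. It does not reconstruct the fine structure of an individual recording.

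The constants $\tau_0$ and $C$ in Theorem \ref{thm:rate} are not explicit, and neither is the set of moments used. We therefore make no claim about the length of recording needed in practice. Efficient estimators, and rates for a nonparametric reaction term, remain to be found.

Our proofs require a noise spectrum that varies on the observed band, since otherwise \eqref{eq:Omega} vanishes. We do not know whether this condition is necessary. In particular, space-time white noise is not covered. Nor do we cover the variant in \cite{PFA} in which the threshold of the cubic depends on the $L^2$-norm of the activator; we keep it constant, as the estimators in their data analysis do. A further question is whether the total intensity $\int_\D U_t$ alone determines the diffusivity of a nonlinear model.

\appendix

\section{Remaining Proofs}

\subsection{Proof of Lemma \ref{lem:apriori}}\label{app:apriori}

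The bound below is of the type obtained in \cite{MW}. Choose $\alpha<1/2$ such that $\varrho=1/(1+\alpha(p-1))$ satisfies $p\varrho<2$. By $(B)$ and the theorems of Kolmogorov and Fernique (see \cite{DPZ}), $w$ is $\alpha$-H\"older continuous on $[0,T]$ with values in $C(\D)$, and its seminorm $[w]_\alpha$ has Gaussian tails. Integration by parts gives
\begin{multline}\label{eq:conv}
\int_s^te^{(t-r)D_U\Delta}\dd w_r=e^{(t-s)D_U\Delta}(w_t-w_s)\\
-\int_s^tD_U\Delta e^{(t-r)D_U\Delta}(w_t-w_r)\dd r.
\end{multline}
The operators $t\Delta e^{t\Delta}$ are uniformly bounded on $C(\D)$. For a control of length at most $L$, the convolution $Z_{s,t}=\int_s^te^{(t-r)D_U\Delta}\dd(w+\eta)_r$ thus satisfies
\[
\|Z_{s,t}\|\leq C[w]_\alpha(t-s)^\alpha+L.
\]

The coefficients are locally Lipschitz, so there is a unique local solution. We drop the superscript $\eta$, fix $t_*\leq T$ before the explosion time, and set
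\[
N=C_1\Big(1+L+[w]_\alpha^\varrho+\sup_{t\leq t_*}\|V_t\|\Big),\qquad h=N^{1-p}.
\]
If $C_1\geq1$ is large, then $\|g_0(V_t)\|\leq N$ and $\|Z_{s,t}\|\leq N$ for $t-s\leq h$ and $t\leq t_*$. On such an interval, $R_t=U_t-Z_{s,t}$ solves
\[
\partial_tR=D_U\Delta R+f(R+Z_{s,t})+g_0(V).
\]
By $(F)$ there is $C_2$ such that $\operatorname{sgn}(a)f(a+a')+N\leq-N^p$ whenever $|a|\geq C_2N$ and $|a'|\leq N$. The maximum principle gives
\[
\|R_t\|\leq\max\{C_2N,\ \|U_s\|-N^p(t-s)\}.
\]
Since $N^ph=N$, we get $\|U_{s+h}\|\leq\max\{(C_2+1)N,\|U_s\|\}$. Iteration yields $\sup_{t\leq t_*}\|U_t\|\leq\|U_0\|+(C_2+2)N$. As $g_1$ is Lipschitz,
\[
\sup_{t\leq t_*}\|V_t\|\leq C\Big(1+\|V_0\|+\int_0^{t_*}\|U_t\|\dd t\Big).
\]
Gronwall's lemma now excludes explosion and gives
\begin{equation}\label{eq:pathwise}
\sup_{t\leq T}\|X^\eta_t\|\leq\Lambda:=C\big(1+L+\|X_0\|+[w]_\alpha^\varrho\big).
\end{equation}
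Part (1) follows from $(I)$ and $p\varrho<2$.

For (2), the process $(\bar U,\bar V)=X^\eta-(\eta,0)$ solves \eqref{eq:U}, \eqref{eq:V} with noise $w$ and the additional drift
\[
\big(D_U\Delta\eta+f(\bar U+\eta)-f(\bar U),\ g_1(\bar U+\eta,\bar V)-g_1(\bar U,\bar V)\big).
\]
For $\eta=\eta^h$, this drift is pathwise bounded uniformly in $h$, and it vanishes outside a set of times of measure $O(h)$. The claim follows from \eqref{eq:pathwise}, the local Lipschitz property and Gronwall's lemma. \qed

\subsection{Proof of Proposition \ref{prop:ergodic}}\label{app:ergodic}

We combine a generalized coupling \cite{BKS}, the weak Harris argument of \cite{HMS} and a linear response argument in the spirit of \cite{HM10}. All constants are uniform in $\theta\in\Theta$. We write $X^z$ for the solution started at $z$. Note that $f'$ is bounded above.

\emph{Step 1: Smoothness.} The operators $(t\Delta)^ie^{t\Delta}$ are bounded on $C(\D)$ uniformly in $t$, for every $i$. Together with \eqref{eq:conv}, this shows that the right-hand side of the mild equation is pathwise a smooth function of $(\theta,z,X)$ with values in $C([0,T];\mathcal X)$. Its derivatives are bounded by polynomials in $\|z\|$, $\sup_t\|X_t\|$ and $[w]_\alpha$.

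Let $F$ denote the vector of reaction terms and $\mathcal S$ the heat semigroup of the system. Consider the linear equation
\[
\zeta_t=\zeta^0_t+\int_0^t\mathcal S_{t-s}DF(X_s)\zeta_s\,\dd s.
\]
The difference $\zeta-\zeta^0$ solves the linearized system with source $DF(X)\zeta^0$ and zero initial value. As $f'$ is bounded above, the maximum principle gives
\[
\sup_t\|\zeta_t\|\leq C\big(1+\sup_t\|X_t\|^2\big)\sup_t\|\zeta^0_t\|.
\]
By the implicit function theorem, $(\theta,z)\mapsto X^z$ is smooth. By \eqref{eq:pathwise} and induction, each derivative is bounded by a polynomial in $\|z\|$ and $[w]_\alpha$. The chain rule, continuity of paths and dominated convergence prove (1).

\emph{Step 2: Moments.} Let $\dd Z=(D_U\Delta-1)Z\dd t+\dd w$ with $Z_0=0$. All moments of $\|Z_t\|$ are bounded in $t$. Put $R=U-Z$. Since $a_3>0$, the maximum principle gives, for every $C_1>0$ and in the sense of upper derivatives,
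\begin{align*}
\tfrac{\dd}{\dd t}\|R\|&\leq-C_1\|R\|+\|V\|+C(1+\|Z\|^3),\\
\tfrac{\dd}{\dd t}\|V\|&\leq-\epsilon\|V\|+\beta(\|R\|+\|Z\|),
\end{align*}
where $C$ depends on $C_1$. Take $C_1=1+2\beta/\epsilon$ and apply Gronwall's lemma to $\|R\|+2\|V\|/\epsilon$. For every $r\geq1$ we obtain
\begin{equation}\label{eq:lyap}
\E\|X^z_t\|^r\leq C_r(1+e^{-ct}\|z\|^r).
\end{equation}
Both diffusivities are positive, so the mild equation on $[t-1,t]$ shows that the laws of $X^0_t$, $t\geq1$, are tight. The Krylov--Bogoliubov theorem provides an invariant law $\pi_\theta$, whose moments are bounded by \eqref{eq:lyap}.

\emph{Step 3: Coupling.} Let $|z|^2=\beta|u|_{L^2}^2+|v|_{L^2}^2$. For two solutions with the same noise, the absolute values of the differences of the components form a subsolution of a cooperative linear parabolic system with constant coefficients. Its semigroup maps $L^2$ to $L^\infty$ at time one. Hence
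\begin{equation}\label{eq:smoothing}
\|X^z_s-X^{z'}_s\|\leq Ce^{Cs}|z-z'|,\qquad s\geq1.
\end{equation}

Choose $C_2\geq1$ with $f'\leq C_2-1$, and let $\Pi$ project onto the modes with $D_U\lambda_\ell\leq C_2$. Let $X=X^z$. Let $X'$ start at $z'$, with the same noise and the additional activator drift $C_2\Pi(U-U')$. In the energy estimate for $X-X'$ the mixed terms cancel, and we get
\[
|X_t-X'_t|\leq e^{-ct}|z-z'|.
\]
The additional drift therefore has Cameron--Martin norm at most $C|z-z'|$ on $[0,\infty)$. By Girsanov's theorem there is, for each $t$, a probability density $\mathcal E$ with
\begin{equation}\label{eq:girsanov}
P_t\Psi(z')=\E[\mathcal E\,\Psi(X'_t)],\qquad\E\mathcal E^2\vee\E\mathcal E^{-1}\leq e^{C|z-z'|^2}.
\end{equation}
The image of $(1\wedge\mathcal E)\,\mathbb P$ under $(X_t,X'_t)$ has marginals dominated by the two transition laws, so it can be completed to a coupling of them. Its mass $\E[1\wedge\mathcal E]$ is at least $(1+e^{C|z-z'|^2})^{-1}$, and at least $1-C|z-z'|$ if $|z-z'|\leq1$.

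\emph{Step 4: Mixing.} Let $\mathsf d(z,z')=1\wedge(|z-z'|/\delta)$, and let $\mathsf d_t$ be the mean of $\mathsf d$ under the coupling just constructed. Then
\[
\mathsf d_t\leq1-\E[1\wedge\mathcal E]+e^{-ct}|z-z'|/\delta.
\]
Fix $r\geq1$ and put $G=\|z\|^{2r}+\|z'\|^{2r}$. By \eqref{eq:lyap}, there is $C_0$ such that the mean of $G$ under the coupling is at most $G/2+2C_0$ for all large $t$. Choose first $\delta$ small and then $t=t_*$ large. Then $\mathsf d_{t_*}\leq\mathsf d/2$ if $\mathsf d<1$, and $\mathsf d_{t_*}\leq1-\delta'$ if $G\leq8C_0$, for some $\delta'>0$.

Set $\hat{\mathsf d}^2=\mathsf d\,(1+\varkappa G)$. We distinguish three cases: $\mathsf d<1$; $\mathsf d=1$ and $G\leq8C_0$; $\mathsf d=1$ and $G>8C_0$. By the Cauchy--Schwarz inequality, the squared mean of $\hat{\mathsf d}$ under the coupling is at most $\hat{\mathsf d}^2$ times
\[
\frac{1+2\varkappa C_0}2,\qquad(1-\delta')(1+2\varkappa C_0),\qquad\frac{1+6\varkappa C_0}{1+8\varkappa C_0},
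\]
respectively. For small $\varkappa>0$, all three factors are below one. So $P_{t_*}$ reduces Lipschitz constants with respect to $\hat{\mathsf d}$ by a fixed factor.

Let $\Psi$ range over a bounded subset of $\cC$, and take $r$ large. By \eqref{eq:smoothing} and \eqref{eq:lyap}, the functions $P_s\Psi$ with $1\leq s\leq1+t_*$ are uniformly $\hat{\mathsf d}$-Lipschitz. Iterating the contraction and integrating over $z'$ against $\pi_\theta$ proves (2).

\emph{Step 5: Decay of the gradient.} Let $\Psi_s=P_s\Psi-\pi\Psi$ for $s\geq1$. By \eqref{eq:girsanov},
\[
P_t\Psi_s(z')-P_t\Psi_s(z)=\E[(\mathcal E-1)\Psi_s(X_t)]+\E[\mathcal E(\Psi_s(X'_t)-\Psi_s(X_t))].
\]
Bound the first term using (2) and $\E(\mathcal E-1)^2\leq C|z-z'|^2$, valid for $|z-z'|\leq1$. Bound the second using \eqref{eq:smoothing} and the decay of $|X_t-X'_t|$. The polynomial weights are controlled by \eqref{eq:lyap} and \eqref{eq:girsanov}. Letting $z'\to z$ gives
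\[
\|D_zP_{t+s}\Psi\|\leq C(e^{-cs}+e^{Cs-ct})(1+\|z\|)^r.
\]
Taking $t$ to be a large multiple of $s$, we obtain with a new $c>0$
\begin{equation}\label{eq:gradient}
\|D_zP_t\Psi(\theta,z)\|\leq Ce^{-ct}(1+\|z\|)^r,\qquad t\geq0.
\end{equation}

\emph{Step 6: Dependence on $\theta$.} By the chain rule and induction on $n$,
\[
\partial_\theta P_n\Psi=P_n\partial_\theta\Psi+\sum_{j=0}^{n-1}P_{n-1-j}\Psi^{[j]},
\]
where $\Psi^{[j]}(\theta,z)=\E[D_zP_j\Psi(\theta,X^z_1)\,\partial_\theta X^z_1]$. At $z=0$, the $j$-th summand is bounded by $Ce^{-cj}$, by \eqref{eq:gradient}, Step 1 and \eqref{eq:lyap}. For fixed $j$, the functions $\Psi^{[j]}$ range over a bounded subset of $\cC$, so by (2) the summand converges uniformly as $n\to\infty$. The same holds for $P_n\partial_\theta\Psi$. Hence $P_n\Psi(\cdot,0)\to\pi\Psi$ in $C^1(\Theta)$, uniformly over bounded subsets of $\cC$.

Finally, let $\Psi_i\to\Psi$. For fixed $n$, the functions $P_n\Psi_i(\cdot,0)$ are bounded in $C^2(\Theta)$ and converge pointwise to $P_n\Psi(\cdot,0)$, by (1). They therefore converge in $C^1(\Theta)$. Together with the uniform convergence in $n$, this proves (3). \qed

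\end{document}
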